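# Nonresonant absolute concentration robust systems of any deficiency hide a polynomial integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A species $X_n$ is absolute concentration robust (ACR) if it has the same concentration $q$ at all positive steady states. Cappelletti, Gupta and Khammash showed that the deficiency-one ACR systems of Shinar and Feinberg contain a linear constrained integrator, and that some other ACR systems do not. We remove the hypotheses on the network by allowing polynomial integrators. Every ACR mass-action system has polynomials $\phi$ and $r$ with $\frac{d}{dt}\phi(x)=r(x)(x_n-q)$, where $r$ is positive at every nonresonant positive steady state. Linearly stable steady states are nonresonant, and at nondegenerate steady states no weaker condition on the linearization suffices. On a compact set of positive states whose steady states are nonresonant, $r$ can be made positive everywhere, provided that every non-constant complete solution in the set crosses the level $q$. Under linear stability and an observability condition, this property is also necessary. As long as the state stays in the set, persistent disturbances tangent to the level sets of $\phi$ are rejected: $x_n$ oscillates around $q$ or has integrable error.

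## 1 Introduction

The total amounts of proteins vary widely from cell to cell, yet some biochemical systems keep one concentration fixed at steady state. Let the dynamics be
$$\frac{d}{dt}x(t)=f(x(t)),\qquad x(t)\in\mathbb R^d_{\ge0}.$$
The species $X_n$ is *absolute concentration robust* (ACR), with *ACR value* $q>0$, if $c_n=q$ for every positive steady state $c$. Shinar and Feinberg [16] found a simple sufficient condition for mass-action networks of deficiency one.

In linear systems, adaptation of this kind is explained by integral action [20]. The corresponding notion for reaction networks is the *constrained integrator* (CI) of Xiao and Doyle [19]. This is a function $\phi$ with
$$\frac{d}{dt}\phi(x(t))=r(x(t))\,\big(x_n(t)-q\big).$$
We call $r$ the *gain*. Where the gain is positive, $\phi$ accumulates the error with the correct sign. Cappelletti, Gupta and Khammash [5] proved that the systems of [16] have a linear CI, and deduced that they reject a hyperplane of persistent disturbances. They also exhibited an ACR system of deficiency two with no linear CI. This leaves the question of whether an integrator is a feature of special networks or of robustness itself.

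Later work has given partial answers. Integrators were constructed under stronger forms of robustness, namely maximal adaptation [8] and kinetics-independent adaptation [10]. Araujo and Liotta [3] describe adaptation in mass-action systems by combining several linear integrators with polynomial multipliers. As noted in [10], these integral actions do not in general assemble into a global one. The algebraic criteria of [6, 7] place a polynomial in an ideal associated with the steady states, which does not make it a time derivative. Sontag's internal model theorem [17] applies to nonlinear systems with a uniform relative degree, when certain associated vector fields are complete and commute. Sufficient conditions for convergence to the ACR value are given in [12].

Our first result is that every ACR mass-action system has a single *polynomial* CI whose gain is positive at all nonresonant positive steady states, and in particular at all linearly stable ones (Theorem 4.1). Nothing is assumed about the deficiency or the complexes. For systems whose positive steady states are linearly stable, ACR is therefore equivalent to the existence of such an integrator.

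Our second result concerns the gain far from the steady states (Theorem 4.4). On the basin of attraction of the linearly stable steady states, the classical formula $-\int_0^\infty(x_n(t)-q)\,dt$ defines an integrator. It requires solving the differential equation, and it need not exist elsewhere. We obtain polynomial integrators with positive gain on compact sets that may contain unstable steady states and sustained oscillations. The conditions are nonresonance and a crossing property of the complete solutions in the set.

Finally, we extend the disturbance rejection of [5] to these integrators (Theorem 6.1). We also give a local insulation result for any deficiency, under a conservation condition and a spectral condition (Theorem 6.2).

On its own class, the theorem of [5] gives more than ours: the integrator is linear, its gain is positive on the whole positive orthant, and no condition on the Jacobian is needed. None of these features extends to all ACR systems, as Section 2.2 and Propositions 4.3 and 4.5 show. The proofs are in the Supplementary Material.

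## 2 Examples of ACR systems

### 2.1 An illustrative example

In the network
$$A+B\xrightarrow{\kappa_1}2B,\qquad B\xrightarrow{\kappa_2}A$$
of [16], we have $\frac{d}{dt}x_B=\kappa_1x_B(x_A-\kappa_2/\kappa_1)$. Thus $A$ is ACR, and $x_B$ is a linear CI with gain $\kappa_1x_B$.

### 2.2 A system with no linear integrator

Our running example is
$$A+B\xrightarrow{\kappa_1}B+C\underset{\kappa_3}{\overset{\kappa_2}{\rightleftharpoons}}2B,\qquad B\underset{\kappa_5}{\overset{\kappa_4}{\rightleftharpoons}}2E\xrightarrow{\kappa_6}2D,\qquad C\xrightarrow{\kappa_7}A,\qquad D\xrightarrow{\kappa_8}E.\tag{1}$$
It has deficiency two, and $A$ is ACR with value $q=\kappa_3\kappa_7/(\kappa_1\kappa_2)$ [2]. It is the example used in [5] to show that a linear CI need not exist. We will see that, for all rate constants and every compact set of positive states, it has a polynomial CI with positive gain on that set.

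## 3 Necessary terminology and known results

A *mass-action system* consists of finitely many reactions $y\to y'$ between *complexes* $y,y'\in\mathbb Z^d_{\ge0}$, with positive rate constants. Its vector field is
$$f(x)=\sum_{y\to y'}\kappa_{y\to y'}\,x^y\,(y'-y),\qquad x^y=\prod_i x_i^{y_i}.$$
The *stoichiometric subspace* $\mathcal S$ is the span of the vectors $y'-y$, and we put $s=\dim\mathcal S$. Every solution stays in a translate of $\mathcal S$. The *deficiency* is the number of complexes, minus the number of connected components of the reaction graph, minus $s$. A complex is *non-terminal* if it leads to a complex from which it cannot be reached.

The derivative of a function $\psi$ along solutions is $L\psi=\langle\nabla\psi,f\rangle$. A *complete solution in* $K$ is a solution that is defined and belongs to $K$ for all $t\in\mathbb R$. As in [5], a function *oscillates around* $q$ if it takes values above $q$, and values below $q$, at arbitrarily large times.

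Let $c$ be a steady state and $J=Df(c)$. The image of $J$ lies in $\mathcal S$. We call $c$ *nondegenerate* if $J|_{\mathcal S}$ is invertible, and *linearly stable* if all eigenvalues of $J|_{\mathcal S}$ have negative real part.

The result that we extend is the following.

**Theorem 3.1** ([5]). *Consider a mass-action system of deficiency one with a positive steady state. Assume that $y$ and $y+ke_n$ are non-terminal complexes, with $k>0$. Then $X_n$ is ACR, with some value $q$, and there is $\gamma\in\mathbb R^d$ such that*
$$\langle\gamma,f(x)\rangle=x^y\,(x_n^k-q^k).$$
*If a disturbance orthogonal to $\gamma$ is added to $f$, and the solution $\tilde x$ stays in a compact subset of $\mathbb R^d_{>0}$, then $\tilde x_n$ oscillates around $q$ or $\int_0^\infty|\tilde x_n-q|\,dt<\infty$.*

## 4 A polynomial constrained integrator

### 4.1 Control Theory background

A *CI* for the error $x_n-q$ is a $C^1$ function $\phi$ such that
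$$L\phi=r\cdot(x_n-q)\tag{2}$$
for a continuous gain $r$. It is a *polynomial CI* if $\phi$ and $r$ are polynomials, so that (2) holds on all of $\mathbb R^d$. Constants satisfy (2) with $r=0$. The content of an existence statement therefore lies in the positivity of the gain.

At a steady state $c$, the perturbations that the linearized system does not reveal through $x_n$ form the unobservable subspace
$$\mathcal N=\{v\in\mathcal S:\ (J^kv)_n=0\text{ for all }k\ge0\}.$$
It is invariant under $J$. We call the eigenvalues of $J|_{\mathcal N}$ the *hidden modes*.

**Definition 4.1.** A steady state is *nonresonant* if it is nondegenerate and no non-empty finite sum of hidden modes, with repetitions allowed, is zero.

A linearly stable steady state is nonresonant, since all such sums have negative real part. So is a nondegenerate steady state without hidden modes, whether it is stable or not.

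### 4.2 Existence and characterization

**Theorem 4.1.** *Consider a mass-action system in which $X_n$ is ACR with value $q$. There is a polynomial CI that vanishes at all positive steady states, and whose gain is positive at all nonresonant positive steady states.*

*Consequently, in a mass-action system whose positive steady states are all nonresonant, $X_n$ is ACR with value $q$ if and only if there is a polynomial CI for $x_n-q$ whose gain is positive at all of them.*

For almost all rate constants, a graphical condition can replace the study of the hidden modes. The *influence graph* at a steady state has an edge from $X_j$ to $X_i$ whenever $J_{ij}\ne0$.

**Corollary 4.2.** *Consider a network that, for some rate constants, has a nondegenerate positive steady state whose influence graph contains a path from every other species to $X_n$. Then the following holds for Lebesgue almost all rate constants: $X_n$ is ACR with value $q$ if and only if there is a polynomial CI for $x_n-q$ whose gain is positive on a dense subset of the positive steady states.*

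At nondegenerate steady states, nonresonance is exactly the condition on the linearization that guarantees an integrator.

**Proposition 4.3.** *Let $X_n$ be ACR in a mass-action system, and let $c$ be a nondegenerate positive steady state that fails to be nonresonant. Then there is a mass-action system with the same stoichiometric subspace, with $c$ as a steady state and with the same Jacobian at $c$, in which $X_n$ is ACR but every $C^\infty$ CI defined near $c$ has $r(c)=0$.*

Nondegeneracy cannot simply be dropped either. For the mass-action equation $\dot x=x(1-x)^3$, every CI for $x-1$ has $r(1)=0$.

### 4.3 The gain away from the steady states

**Theorem 4.4.** *Consider a mass-action system in which $X_n$ is ACR with value $q$. Let $K\subset\mathbb R^d_{>0}$ be a compact set whose steady states are all nonresonant. Consider the following statements.*

1. *Along every non-constant complete solution in $K$, $x_n$ takes values both above and below $q$.*
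2. *There is a polynomial CI that vanishes at all positive steady states and has positive gain on $K$.*
3. *There is a CI, defined near $K$, with positive gain on $K$.*
4. *For every solution that stays in $K$ for all $t\ge0$, $x_n$ oscillates around $q$ or $\int_0^\infty|x_n-q|\,dt<\infty$.*

*Then:*

*(a) $1\Rightarrow2\Rightarrow3\Rightarrow4$.*

*(b) If no non-constant complete solution in $K$ has $x_n\equiv q$, then 1 and 2 are equivalent. If in addition the steady states in $K$ are linearly stable, all four statements are equivalent.*

*(c) If $K$ contains no non-constant complete solution, then for every $\varepsilon>0$ the CI in 2 can be chosen with $|r-1|<\varepsilon$ on $K$. This applies whenever every solution starting in $K$ converges to a linearly stable steady state.*

Statement 4 is the dynamical conclusion of Theorem 3.1 for the zero disturbance. Under the assumptions of (b), that conclusion holds only if a polynomial integrator is present. Under the same assumptions, a $C^1$ integrator with positive gain can always be replaced by a polynomial one.

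**Example 4.1.** Section D shows that, for all rate constants, the positive steady states of (1) are nonresonant and statement 1 holds on every compact $K\subset\mathbb R^5_{>0}$. Hence (1) has a polynomial CI with positive gain on any such $K$.

Compactness is needed even for globally stable systems. The next example adapts a construction of Ahmadi, Krstic and Parrilo [1] for Lyapunov functions.

**Proposition 4.5.** *In the mass-action system*
$$\dot x_1=(x_1-1)(x_1x_2-2x_1-1),\qquad \dot x_2=(1+x_1)(1-x_2),$$
*every positive solution converges to the linearly stable steady state $(1,1)$. No polynomial CI for $x_1-1$ has positive gain on all of $\mathbb R^2_{>0}$.*

## 5 A method to calculate the integrator

Put $h=x_n-q$. A *relation* is a tuple of polynomials $(a_0,\dots,a_N)$ with
$$a_0h+a_1Lh+\dots+a_NL^Nh=0.\tag{3}$$
For any polynomial $\rho$, integration by parts turns a relation into a CI and its gain:
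$$\phi=-\sum_{k=1}^N\sum_{j=0}^{k-1}\big((-L)^j(\rho a_k)\big)\,L^{k-1-j}h,\qquad r=\sum_{k=0}^N(-L)^k(\rho a_k).\tag{4}$$

The integrator of Theorem 4.1 is obtained in three steps.

1. Compute $Lh,L^2h,\dots$ until $L^{N+1}h$ lies in the ideal $\mathfrak a=(Lh,\dots,L^Nh)$. This happens by Hilbert's basis theorem, and then $\mathfrak a$ contains all later derivatives.
2. Find generators $b_1,\dots,b_l$ of the ideal $\{b:\ bh\in\mathfrak a\}$, and put $a_0=\sum_i b_i^2$.
3. Express $a_0h$ in the generators of $\mathfrak a$ to obtain a relation, and apply (4) with $\rho=1$.

These are Gröbner basis computations, which are exact when the rate constants and $q$ are algebraic numbers. The stabilization in the first step is well known [14, 15]. The proof of Theorem 4.4 uses only three relations. Since $r$ is linear in $\rho$, finding a positive gain on $K$ with multipliers of a given degree is a convex feasibility problem.

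**Example 5.1.** In (1), take all rate constants equal to one, and define
$$\alpha_3=x_E(1+4x_E)-2Lx_E,\qquad \alpha_2=L\alpha_3-(1+4x_E)\alpha_3+16x_E^3,$$
$$\alpha_1=(1+2x_B)\alpha_2+x_B\alpha_3-L\alpha_2.$$
Then
$$\phi=\alpha_1(x_A-1)+\alpha_2(x_C-x_B)+\alpha_3(x_E^2-x_B)+2x_E^2(x_D-2x_E^2)$$
is a CI with gain $r=L\alpha_1+x_B(\alpha_2-\alpha_1)$. At a positive steady state, $r=x_B^2x_E(1+12x_E)>0$.

## 6 Rejection of persistent disturbances

### 6.1 The result

Once an integrator is available, the argument of [5] applies with $\nabla\phi$ in place of $\gamma$. We give it in quantitative form. Solutions of disturbed equations are understood to be locally absolutely continuous.

**Theorem 6.1.** *Let $\phi$ be a CI whose gain satisfies $0<r_-\le r\le r_+$ on a compact set $K$. Let $\tilde x$ be a solution of*
$$\frac{d}{dt}\tilde x=f(\tilde x)+u(\tilde x,t)$$
*that stays in $K$ for $t\ge0$. Assume that $\int_0^t\langle\nabla\phi(\tilde x),u\rangle\,d\tau$ is bounded, as happens when $u$ is tangent to the level sets of $\phi$. Put $\varepsilon=(r_+-r_-)/(r_++r_-)$. Then there is a constant $C$ such that, for all $t\ge0$,*
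$$\left|\int_0^t(\tilde x_n-q)\,d\tau\right|\le C+\varepsilon\int_0^t|\tilde x_n-q|\,d\tau.\tag{5}$$
*In particular, $\tilde x_n$ oscillates around $q$ or $\int_0^\infty|\tilde x_n-q|\,dt<\infty$.*

Thus, when the hypotheses and statement 1 of Theorem 4.4 hold, the system rejects at least a hyperplane of disturbances at each state of $K$, whatever its deficiency.

**Remark 6.1.** Beyond linear CIs, the hyperplane has to depend on the state. Suppose that the last conclusion of Theorem 3.1 holds for a fixed $\gamma$, and that $c$ is a nondegenerate positive steady state. If $\langle\gamma,f(x)\rangle=0$ at a positive $x$, the constant disturbance $-f(x)$ makes $x$ a steady state, so $x_n=q$. Hence $\gamma\notin\mathcal S^\perp$, and $\langle\gamma,f\rangle$ has non-zero gradient at $c$. Its zero set near $c$ is then an open piece of the hyperplane $x_n=q$. So $x_n-q$ divides $\langle\gamma,f\rangle$, and $\langle\gamma,x\rangle$ is a linear CI with $r(c)\ne0$.

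### 6.2 Insulating properties

The main application in [5] is to loads: a downstream module that uses $X_n$ adds an arbitrary term to its equation. Near a steady state, this particular direction can be rejected without a linear CI.

**Theorem 6.2.** *Consider a mass-action system in which $X_n$ is ACR with value $q$ and appears in a conservation law, that is, $e_n\notin\mathcal S$. Let $c$ be a nondegenerate positive steady state, and let $J'$ be $J$ without its $n$th row and column. Assume that $J'$ has $s-1$ eigenvalues off the imaginary axis, counted with multiplicity.*

*Then for every $\varepsilon\in(0,1)$ there are a neighborhood $U$ of $c$ and a constant $C$ such that (5) holds for every scalar function $u$ and every solution of*
$$\frac{d}{dt}\tilde x=f(\tilde x)+u(\tilde x,t)\,e_n$$
*that stays in $U$ during $[0,t]$. If the solution stays in $U$ for all times, $\tilde x_n$ oscillates around $q$ or $\int_0^\infty|\tilde x_n-q|\,dt<\infty$.*

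System (1) satisfies these hypotheses at every positive steady state, for all rate constants (Section D).

## 7 Discussion

For mass-action systems with nonresonant positive steady states, ACR is equivalent to the presence of a polynomial integrator with positive gain at those states. The conditions of Shinar and Feinberg ensure that the integrator can be taken linear, but they are not needed for its existence.

As in [5], we do not prove that disturbed solutions remain in a compact set, and an integrator need not act as a feedback. It would be useful to have structural bounds on the degree of $\phi$, and conditions under which $\phi$ can be chosen independent of a prescribed set of species.

# Supplementary Material

## A Notation and known results

Theorems 4.1, 4.4 and 6.1 are proved in a more general form. The error $x_n-q$ is replaced by any polynomial $h$ that vanishes at all positive steady states, and hidden modes are defined through
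$$\mathcal N=\{v\in\mathcal S:\ Dh(c)J^kv=0\text{ for all }k\ge0\}.$$
This includes the robust ratios $h=x^{y'}-qx^y$ considered in [5, 16]. In the other proofs, $h=x_n-q$.

We use three standard facts.

**(F1) Krull's intersection theorem** [4, Theorem 10.17]. Let $\mathfrak a,\mathfrak m$ be ideals of a Noetherian ring. If $h\in\mathfrak a+\mathfrak m^N$ for all $N$, then $bh\in\mathfrak a$ for some $b\in1+\mathfrak m$.

**(F2)** A distribution on $\mathbb R$ that solves a homogeneous linear differential equation with smooth coefficients and leading coefficient one is a smooth classical solution [11, Section 3.1]. It is analytic if the coefficients are.

**(F3)** Let $c$ be a nondegenerate steady state. Let $g_1,\dots,g_s$ be the coordinates of $f$ in a basis of $\mathcal S$, and put $\theta_i=\langle w_i,x-c\rangle$ for a basis $w_1,\dots,w_{d-s}$ of $\mathcal S^\perp$. By the inverse function theorem, $(g,\theta)$ is a chart at $c$. So the steady states near $c$ form a manifold of dimension $d-s$, tangent to $\ker J$, and $\mathbb R^d=\mathcal S\oplus\ker J$.

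## B Relations among the derivatives of the error

The first lemma is Lagrange's identity for a differential operator and its adjoint.

**Lemma B.1.** *For any relation and any polynomial $\rho$, the polynomials in (4) satisfy $L\phi=rh$. At positive steady states, $\phi=0$ and $r=\rho a_0$.*

*Proof.* For any polynomial $\psi$, the Leibniz rule gives the telescoping sum
$$L\sum_{j=0}^{k-1}\big((-L)^j\psi\big)L^{k-1-j}h=\psi L^kh-\big((-L)^k\psi\big)h.$$
Take $\psi=\rho a_k$, sum over $k\ge1$ and use (3). This gives $L\phi=rh$. At a steady state every function of the form $L\psi$ vanishes, so $r=\rho a_0$ and $\phi=-\rho a_1h$. ∎

We therefore need a relation whose coefficient $a_0$ does not vanish at the steady state. Nonresonance enters here, in the same way as in Poincaré's theory of normal forms.

**Lemma B.2.** *If $c$ is a nonresonant positive steady state, there is a relation with $a_0(c)=1$.*

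*Proof.* In $\mathbb R[x]$, let $\mathfrak m$ be the ideal of polynomials vanishing at $c$, and put
$$\mathfrak p=(f_1,\dots,f_d),\qquad\mathfrak a=(Lh,L^2h,\dots).$$
The image of $L$ lies in $\mathfrak p$. Hence $\mathfrak a\subseteq\mathfrak p\subseteq\mathfrak m$, and $L$ preserves these ideals, their sums and their products. Fix $N\ge1$. By (F1), it suffices to prove that $h\in\mathfrak a+\mathfrak m^N$.

*Step 1: $h\in\mathfrak p+\mathfrak m^N$.* In the chart of (F3), $h$ vanishes where $g=0$, because steady states near $c$ are positive. So every monomial in the Taylor expansion of $h$ in $(g,\theta)$ contains some $g_i$. The terms of degree less than $N$ form a polynomial in $x$ that belongs to $\mathfrak p$. The remainder is a polynomial in $x$ vanishing to order $N$ at $c$, so it belongs to $\mathfrak m^N$.

*Step 2: two spectra.* The operator $L$ acts on the vector spaces
$$V=\mathfrak m/(\mathfrak a+\mathfrak m^2),\qquad W=\mathfrak p/(\mathfrak a+\mathfrak m\mathfrak p).$$
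On row vectors $\ell$, the map $\ell\mapsto\ell(x-c)$ is onto $V$, and the map $\ell\mapsto\ell f$ is onto $W$. Both carry $\ell\mapsto\ell J$ to $L$, because
$$L\big(\ell(x-c)\big)=\ell f\equiv\ell J(x-c)\pmod{\mathfrak m^2},\qquad L(\ell f)=\ell\,Df(x)f\equiv\ell Jf\pmod{\mathfrak m\mathfrak p}.$$
Put $\ell_0=Dh(c)$. Then $Lh\equiv\ell_0f$ modulo $\mathfrak m\mathfrak p$, and $Lh\equiv\ell_0J(x-c)$ modulo $\mathfrak m^2$.

The map onto $W$ thus kills $\ell_0J^k$ for all $k\ge0$, and it also kills $\mathcal S^\perp$. These vectors span the annihilator of $\mathcal N$. So $W$ is a quotient of the dual of $\mathcal N$, and every eigenvalue of $L$ on $W$ is a hidden mode.

The map onto $V$ kills $\ell_0J^k$ for all $k\ge1$. These vectors span the annihilator of $\mathcal N'=\{v\in\mathbb R^d:Jv\in\mathcal N\}$. Since $J\mathcal N'\subseteq\mathcal N\subseteq\mathcal N'$, every eigenvalue of $L$ on $V$ is a hidden mode or zero.

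*Step 3: conclusion.* Consider the decreasing $L$-invariant ideals
$$F_j=\mathfrak a+\mathfrak m^j\mathfrak p+\mathfrak m^N,\qquad 0\le j\le N.$$
We have $F_0=\mathfrak p+\mathfrak m^N$ and $F_N=\mathfrak a+\mathfrak m^N$. For $j<N$, multiplication of polynomials induces a surjection
$$V^{\otimes j}\otimes W\longrightarrow F_j/F_{j+1}.$$
By the Leibniz rule, every eigenvalue of $L$ on the finite-dimensional space $F_j/F_{j+1}$ is a sum of $j$ eigenvalues on $V$ and one eigenvalue on $W$. By Step 2, this is a non-empty sum of hidden modes, so it is not zero.

Therefore $L$ is injective on $F_0/F_N$. We have $h\in F_0$ by Step 1, and $Lh\in\mathfrak a\subseteq F_N$. It follows that $h\in F_N$. ∎

We now fix three relations.

- **(R1)** The relation with $a_0=\sum_ib_i^2$ constructed in Section 5. By Lemma B.2, the $b_i$ have no common zero at a nonresonant positive steady state. So $a_0>0$ at all such states.
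- **(R2)** A relation with $N\ge1$ and $a_N=1$. It exists because the ideals $(h,Lh,\dots,L^kh)$ stabilize.
- **(R3)** The relation $(a_0,a_1)=(-Lh,h)$.

Let $\mathcal G$ be the vector space spanned by the gains that (4) produces from these relations, as $\rho$ ranges over all polynomials. Each element of $\mathcal G$ is the gain of a polynomial CI vanishing at all positive steady states.

We study $\mathcal G$ by duality, an approach that goes back to Sullivan [18]. The measures that arise here need not be invariant under the flow, so we first decompose them along trajectories.

**Lemma B.3.** *Let $K\subset\mathbb R^d_{>0}$ be a compact set whose steady states are nonresonant. Let $\mu$ be a non-zero finite signed Borel measure on $K$ with $\int r\,d\mu=0$ for all $r\in\mathcal G$. Then $K$ contains a non-constant complete solution. If $\mu\ge0$, the solution can be chosen so that $h$ does not take both signs along it.*

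*Proof.* Let $Z$ be the set of steady states in $K$. If $\mu$ were concentrated on $Z$, then (R1) would give $\int_Z\rho a_0\,d\mu=0$ for all polynomials $\rho$. Since $a_0>0$ on $Z$, this would force $\mu=0$. Hence $|\mu|(K\setminus Z)>0$.

For each of the three relations we have
$$\int\sum_k(-L)^k(\rho a_k)\,d\mu=0.\tag{B.1}$$
This extends from polynomials to all $\rho\in C^\infty(\mathbb R^d)$, by approximation in $C^N$ on a ball containing $K$.

*Step 1: decomposition.* Let $\Phi_t$ be the flow of a smooth compactly supported vector field that equals $f$ near $K$. Let $M$ be the image of $\mu\otimes dt$ under the homeomorphism $(x,t)\mapsto(\Phi_{-t}x,t)$ of $\mathbb R^d\times\mathbb R$.

The measure $(1+t^2)^{-1}|M|$ is finite. Let $\nu$ be its first marginal. Disintegrating it, and then restoring the weight and the sign, gives
$$M(dy,dt)=\nu(dy)\,M_y(dt),\qquad\int(1+t^2)^{-1}\,|M_y|(dt)=1.$$
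For $\nu$-almost every $y$, the measure $M_y$ is concentrated on the closed set $\{t:\Phi_ty\in K\}$, and $M_y\ge0$ if $\mu\ge0$. Since the flow fixes the points of $Z$,
$$\nu(\mathbb R^d\setminus Z)=\pi\,|\mu|(K\setminus Z)>0.$$

*Step 2: each $M_y$ solves the relations.* For $G\in C_c^\infty(\mathbb R^d\times\mathbb R)$, define the smooth function
$$(TG)(x)=\int G(\Phi_{-t}x,t)\,dt.$$
It has three properties.

- $\int TG\,d\mu=\int G\,dM$.
- $L(TG)=T(\partial_tG)$ near $K$, because $(TG)(\Phi_\tau x)=\int G(\Phi_{-t}x,t+\tau)\,dt$.
- For a smooth function $a$, the product $a\cdot TG$ is the image under $T$ of $(y,t)\mapsto a(\Phi_ty)G(y,t)$.

Take $\rho=TG$ in (B.1), where $G(y,t)=\chi(y)\sigma(t)$. We obtain
$$\int\chi(y)\left[\int\sum_k(-\partial_t)^k\big(a_k(\Phi_ty)\sigma(t)\big)\,M_y(dt)\right]\nu(dy)=0.$$
The bracket is locally bounded in $y$, and $\chi$ is arbitrary, so the bracket vanishes $\nu$-almost everywhere. Let $\sigma$ range over a countable dense set of test functions. Then, for almost every $y$ and for all three relations,
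$$\sum_ka_k(\Phi_ty)\,\partial_t^kM_y=0\tag{B.2}$$
in the sense of distributions.

*Step 3: the solution.* Fix $y\notin Z$ with all the properties above. By (B.2) for (R2) and by (F2), $M_y=\eta(t)\,dt$, where $\eta$ is a non-zero solution of a linear equation with leading coefficient one. By uniqueness, $\eta$ does not vanish on any interval. But $\eta$ vanishes on the open set $\{t:\Phi_ty\notin K\}$, so this set is empty. Thus $x(t)=\Phi_ty$ is a complete solution in $K$ of the original system. It is non-constant because $y\notin Z$.

Solutions of polynomial equations are analytic in time. So $\zeta(t)=h(x(t))$ is analytic, and so is $\eta$ by (F2). Equation (B.2) for (R3) reads $\zeta\eta'-\zeta'\eta=0$. Hence $\zeta/\eta$ is constant on an interval where $\eta\ne0$, and by analyticity $\zeta$ is a constant multiple of $\eta$ on $\mathbb R$. If $\mu\ge0$, then $\eta\ge0$, and $\zeta$ does not take both signs. ∎

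## C Proofs of the results stated in the main text

### C.1 Existence and characterization

*Proof of Theorem 4.1.* Apply Lemma B.1 to (R1) with $\rho=1$. For the converse, evaluate $L\phi=rh$ at a positive steady state $c$. If $r(c)>0$, then $h(c)=0$. ∎

*Proof of Corollary 4.2.* We use the standard parametrization by steady-state fluxes (see [6]) and a genericity argument in the spirit of structural controllability [13].

Let $\mathcal V$ be the set of positive vectors $v$ with $\sum v_{y\to y'}(y'-y)=0$. It is an open subset of a linear space. Pairs $(\kappa,c)$ with $c$ a positive steady state correspond bijectively to pairs $(v,c)\in\mathcal V\times\mathbb R^d_{>0}$, through $\kappa_{y\to y'}=v_{y\to y'}c^{-y}$. In these coordinates,
$$J=Q(v)\operatorname{diag}(c)^{-1},\qquad Q(v)=\sum v_{y\to y'}(y'-y)y^\top.$$

Call $(v,c)$ *good* if the steady state is nondegenerate and $\mathcal N=0$. This is the non-vanishing of a rational function of $(v,c)$, namely the product of $\det J|_{\mathcal S}$ and the Gram determinant of the map $\xi\mapsto((J^k\xi)_n)_{0\le k<s}$ on $\mathcal S$.

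We show that a good pair exists. Let $(v^*,c^*)$ be the pair in the hypothesis, and put $Q=Q(v^*)$. For $c$ near $c^*$, the pair $(v^*,c)$ is nondegenerate. If it is not good, there are $\lambda\in\mathbb C\setminus\{0\}$ and $w\in\mathbb C^d\setminus\{0\}$ with
$$Qw=\lambda\operatorname{diag}(c)\,w,\qquad w_n=0.$$
Let $I$ be the support of $w$. Since $n\notin I$, the path condition gives $j\in I$ and $i\notin I$ with $Q_{ij}\ne0$. The equation $(Qw)_i=0$ then confines $w$ to a hyperplane of $\mathbb C^I$.

For $l\in I$ we have $c_l=(Qw)_l/(\lambda w_l)$. These expressions depend only on $\lambda$ and on $w$ up to scaling, that is, on at most $|I|-1$ complex parameters. So $(c_l)_{l\in I}$ lies in a proper algebraic subset of $\mathbb C^I$. There are finitely many sets $I$, and hence some real $c$ near $c^*$ gives a good pair.

It follows that the pairs that are not good form a null set. By Sard's theorem, almost every $\kappa$ is a regular value of the map $(v,c)\mapsto\kappa$. Cover the regular points by countably many charts in which this map is a projection. Fubini's theorem shows that, for almost every $\kappa$, good pairs are dense in the fiber over $\kappa$. For such $\kappa$, nonresonant steady states are dense among the positive ones. One implication now follows from Theorem 4.1, and the other from (2) and continuity. ∎

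*Proof of Proposition 4.3.* By (F3) and ACR, $\ker J\subseteq\{\xi_n=0\}$. So there is $v\in\mathcal S$ with $v_n=1$, and $v\notin\mathcal N\oplus\ker J$.

Some sum of $k$ hidden modes vanishes, and $k\ge2$ by nondegeneracy. Consider the operator $L_0p=Dp(\xi)J\xi$ on real homogeneous polynomials of degree $k$ on $\mathcal N$. Its eigenvalues are the sums of $k$ hidden modes, so it is singular. Choose $p$ outside its range. Extend $p$ to $\mathbb R^d$ by composing it with a linear projection onto $\mathcal N$ that kills $v$ and $\ker J$.

The map $\Psi(\xi)=c+\xi+p(\xi)v$ has the polynomial inverse $x\mapsto x-c-p(x-c)v$. Let $F$ be the image under $\Psi$ of the linear vector field $J\xi$. It is polynomial, takes values in $\mathcal S$, and satisfies $DF(c)=J$. Its zero set is $c+\ker J$, on which $x_n=q$.

As in [9], multiplication by a monomial makes this field mass-action. Put $\hat f=(x^\alpha/c^\alpha)F$, where $\alpha$ has large integer entries, and expand $\hat f$ in an integer basis $v^1,\dots,v^s$ of $\mathcal S$. Each term $\pm\kappa x^yv^j$ is the contribution of a reaction $y\to y\pm v^j$. The resulting system has stoichiometric subspace $\mathcal S$ and Jacobian $J$ at $c$, and $X_n$ is ACR.

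Let $\phi$ be a smooth CI for $\hat f$, and let $\psi$ be the restriction of $\phi\circ\Psi$ to $\mathcal N$. On $\mathcal N$ we have $\Psi_n(\xi)-q=p(\xi)$, so
$$L_0\psi=r(c)\,p+o(|\xi|^k).$$
Comparing Taylor terms of degree $k$ shows that $r(c)p$ lies in the range of $L_0$. Hence $r(c)=0$. ∎

### C.2 The gain away from the steady states

*Proof of Theorem 4.4.* We use the following observation twice. If the $\alpha$-limit set of a complete solution contains a linearly stable steady state $c$, the solution is constant. Indeed, it lies in $c+\mathcal S$, where $c$ is Lyapunov stable, and it comes arbitrarily close to $c$ at arbitrarily early times.

(a) Suppose that 2 fails. Then the subspace $\mathcal G|_K$ of $C(K)$ misses the open convex cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, a non-zero non-negative measure on $K$ annihilates $\mathcal G$. Lemma B.3 shows that 1 fails. The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow4$ is Theorem 6.1 with $u=0$.

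(b) By assumption, every invariant subset of $K\cap\{h=0\}$ consists of steady states. Suppose that 1 fails. Then there is a non-constant complete solution $x$ in $K$ along which, say, $h\ge0$. The case $h\le0$ is symmetric. By assumption, $h$ is not identically zero along $x$.

If 2 holds, then $\phi(x(t))$ is non-decreasing and non-constant. On each of the two limit sets of $x$, the function $\phi$ is constant. These sets are invariant, so $rh=L\phi=0$ on them. They therefore consist of steady states, where $\phi=0$. Thus $\phi(x(t))\to0$ as $t\to\pm\infty$, a contradiction.

Now suppose that 4 holds and that the steady states in $K$ are linearly stable. Take a solution inside the $\alpha$-limit set of $x$. Along it $h\ge0$, so $h$ is integrable on $[0,\infty)$ by 4. Being uniformly continuous in time, $h$ tends to zero. The $\omega$-limit set of this solution therefore consists of steady states, and it lies in the $\alpha$-limit set of $x$. By the observation, $x$ is constant, a contradiction.

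(c) By Lemma B.3, no non-zero signed measure on $K$ annihilates $\mathcal G$. So $\mathcal G|_K$ is dense in $C(K)$, and it approximates the constant 1. For the last assertion, the $\alpha$-limit set of a complete solution in $K$ is a non-empty closed invariant subset of $K$. It therefore contains a linearly stable steady state, and the observation applies. ∎

*Proof of Proposition 4.5.* After expansion, each negative term of the $i$th equation contains $x_i$, so the system is mass-action [9]. Its Jacobian at $(1,1)$ is $-2I$. Put $h=x_1-1$ and $y=x_2-1$. Dividing the vector field by $1+x_1$ preserves the positive orbits and gives
$$h'=h\left(\frac{x_1}{1+x_1}\,y-1\right),\qquad y'=-y.$$
Hence $|h(t)|\le|h(0)|e^{|y(0)|-t}$, and all positive solutions converge to $(1,1)$.

Suppose that $\phi$ is a polynomial CI with positive gain on $\mathbb R^2_{>0}$, normalized by $\phi(1,1)=0$. It is constant along solutions with $h=0$ and strictly increasing along those with $h>0$. So $\phi(1,2)=0$, and $\phi(x_1,2)<0$ for $x_1>1$. Being a non-constant polynomial, $\phi(x_1,2)$ is at most $-\delta x_1$ for some $\delta>0$ and all large $x_1$.

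Start from $h=1$ and $y=y_0>1$. Along this solution $x_1/(1+x_1)\ge1/2$. When $y$ reaches 1, we therefore have $h\ge e^{(y_0-1)/2}/y_0$. Since $\phi$ increases along the solution,
$$\phi(2,1+y_0)\le-\delta\,e^{(y_0-1)/2}/y_0$$
for all large $y_0$. This is impossible for a polynomial. ∎

### C.3 Rejection of persistent disturbances

*Proof of Theorem 6.1.* Along $\tilde x$ we have $\frac{d}{dt}\phi=rh+\langle\nabla\phi,u\rangle$. Since $\phi$ is bounded on $K$, the integral $\int_0^trh\,d\tau$ is bounded. With $\bar r=(r_++r_-)/2$ we have $|r-\bar r|\le\varepsilon\bar r$, and (5) follows.

If $h(\tilde x)$ does not oscillate around zero, it is eventually non-negative or eventually non-positive. Then (5) shows that $(1-\varepsilon)\int_0^t|h|\,d\tau$ is bounded, and $\varepsilon<1$. ∎

*Proof of Theorem 6.2.* Put $z=x_n-q$, and let $y$ collect the other coordinates. Whatever $u$ is, $\dot y=F(y,z)$, where $F$ is $f$ without its $n$th component.

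Since $e_n\notin\mathcal S$, deleting the $n$th coordinate is injective on $\mathcal S$. So $DF(c)=(J'\,|\,b)$ has rank $s$ and the same kernel as $J$. By (F3) and ACR, the steady states near $c$ form a manifold of dimension $d-s$ inside $\{z=0\}$, with tangent space $\ker J'$. Hence $J'$ has rank $s-1$, and $b\notin\operatorname{Im}J'$. The spectral assumption gives $\mathbb R^{d-1}=\ker J'\oplus\operatorname{Im}J'$, and the restriction $H$ of $J'$ to its image has no imaginary eigenvalue.

Replace $y$ by smooth local coordinates $(\theta,\xi)\in\ker J'\oplus\operatorname{Im}J'$, centered at $c$ and tangent to the identity, in which the steady states are given by $\xi=0$, $z=0$. The equations become
$$\dot\theta=b_0z+G_0,\qquad\dot\xi=H\xi+b_1z+G_1,\qquad b_0\ne0.$$
The remainders $G_i$ vanish when $(\xi,z)=0$, and their derivatives vanish at the origin. So for any $\delta\in(0,1)$ there is a neighborhood $U$ of $c$ on which $|\theta|,|\xi|\le1$ and
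$$|G_i|\le\delta(|\xi|+|z|).$$

Apply variation of constants forward in time on the stable subspace of $H$, and backward on the unstable one. This gives a constant $C_1$, depending only on $H$, with
$$\int_0^t|\xi|\le C_1\left(|\xi(0)|+|\xi(t)|+\int_0^t|\dot\xi-H\xi|\right).$$
If $C_1\delta\le1/2$, it follows that $\int_0^t|\xi|\le C_2\big(1+\int_0^t|z|\big)$, with $C_2$ independent of $\delta$. Integrating the equation for $\theta$ now yields
$$|b_0|\left|\int_0^tz\right|\le2+\delta C_2+\delta(1+C_2)\int_0^t|z|.$$
For small $\delta$, this is (5). The last assertion follows as in Theorem 6.1. ∎

## D Application to the system introduced in the main text

For system (1), $s=4$ and the quantity $2x_A+2x_B+2x_C+x_D+x_E$ is conserved. On $\mathbb R^5_{>0}$ we use the coordinates
$$h=x_A-q,\quad z_1=\kappa_2x_C,\quad z_2=\kappa_3x_B,\quad z_3=\frac{\kappa_3\kappa_5}{\kappa_4}x_E^2,\quad z_4=\frac{\kappa_3\kappa_5\kappa_8}{2\kappa_4\kappa_6}x_D.$$
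The equations become
$$\begin{aligned}
\dot h&=-\kappa_1x_Bh+(\kappa_7/\kappa_2)(z_1-z_2),\\
\dot z_1&=\kappa_1\kappa_2x_Bh+(\kappa_7+\kappa_2x_B)(z_2-z_1),\\
\dot z_2&=\kappa_3x_B(z_1-z_2)+\kappa_4(z_3-z_2),\\
\dot z_3&=4\kappa_5x_E(z_2-z_3)+4\kappa_6x_E(z_4-z_3),\\
\dot z_4&=\kappa_8(z_3-z_4).
\end{aligned}\tag{D.1}$$
The positive steady states are given by $h=0$ and $z_1=z_2=z_3=z_4$. The conserved quantity increases strictly with this common value, so each translate of $\mathcal S$ contains at most one of them.

**Nonresonance.** The linearization at a positive steady state is (D.1) with the coefficients frozen. A non-zero vector in its kernel has $\delta h=0$ and equal entries $\delta z_i$. It changes the conserved quantity, so the steady state is nondegenerate.

Suppose that an eigenvector with non-zero eigenvalue has $\delta h=0$. The first equation gives $\delta z_1=\delta z_2$, and the second then gives $\delta z_1=0$. The third and fourth give $\delta z_3=\delta z_4=0$. So there are no hidden modes.

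**Statement 1 of Theorem 4.4.** Along a positive solution,
$$\dot z=P(t)z+\kappa_1\kappa_2x_Bh\,e_1,$$
where $P(t)$ is tridiagonal, with zero row sums and positive entries next to the diagonal. Its transition matrices over intervals of positive length are stochastic, with strictly positive entries.

Suppose that $h\ge0$ along a complete solution in a compact set $K\subset\mathbb R^5_{>0}$. By variation of constants, $m=\min_iz_i$ is non-decreasing. It can be constant on an interval only if $h=0$ and all $z_i$ agree there, that is, only at a steady state.

On each of the two limit sets, $h\ge0$ and $m$ is constant. Both sets therefore reduce to the unique positive steady state in the same translate of $\mathcal S$. Hence $m$ has equal limits at $\pm\infty$, and the solution is constant. If $h\le0$, the same argument applies to $\max_iz_i$. This proves the claims of Example 4.1.

**Loads.** The species $A$ appears in the conservation law. The matrix $J'$ is similar to $P$ evaluated at the steady state. By the Perron–Frobenius theorem, it has a simple zero eigenvalue and $3=s-1$ eigenvalues with negative real part. So Theorem 6.2 applies.

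**The integrator of Example 5.1.** Let all rate constants equal one, and put $g=z_1-z_2$, $p=z_3-z_2$ and $w=z_4-z_3$. By (D.1),
$$\begin{aligned}
Lh&=-x_Bh+g,& Lg&=x_Bh-(1+2x_B)g-p,\\
Lp&=-x_Bg-(1+4x_E)p+4x_Ew,& Lw&=4x_Ep-(1+4x_E)w.
\end{aligned}$$
The function in the example is $\phi=\alpha_1h+\alpha_2g+\alpha_3p+4x_E^2w$. In $L\phi$, the definitions of $\alpha_3$, $\alpha_2$ and $\alpha_1$ cancel the coefficients of $w$, $p$ and $g$, respectively. The coefficient of $h$ is the stated gain $r$.

At a steady state, $\alpha_3=x_E(1+4x_E)$ and $\alpha_2=-x_E(1+8x_E)$. Hence
$$r=-x_B^2(2\alpha_2+\alpha_3)=x_B^2x_E(1+12x_E).$$
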